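# Output-feedback path following to any accuracy for an underactuated vehicle in a bounded basin of Navier–Stokes fluid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust path-following controllers for underwater vehicles are usually analysed on finite-dimensional models, in which the unmodelled action of the fluid is assumed to be bounded. This article replaces that assumption by the three-dimensional incompressible Navier–Stokes equations with no-slip conditions. The vehicle is a smooth rigid body of any shape and mass distribution in a bounded basin. It is driven by an ideal reversible axial thrust and three torques, and only samples of its pose are measured. We construct a cascaded controller that makes it follow a closed non-parametrized path for all time, with arbitrarily small ultimate errors in both position and attitude. The guarantee covers every weak solution satisfying the strong energy inequality, and such solutions exist globally. The Reynolds number, the initial energy and the bounded external forces need not be small. The vehicle must start in a tube where the path description is regular, and this tube must keep an explicit distance from the walls. The controller uses a bound on one inertia ratio and no hydrodynamic model, although the thresholds for its tuning constants depend on the problem data. Its inputs are bounded, but large and rapidly oscillating.

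## Nomenclature

| Symbol | Meaning |
|---|---|
| $\eta=(\eta_p,R)$ | position and attitude of the vehicle |
| $\nu=(\nu_p,\nu_o)$ | linear and angular velocity in the body frame |
| $\nu_c$, $\epsilon=\nu_c-\nu$ | commanded velocity and velocity error |
| $\tau$, $\Gamma$ | control wrench (force and torque) and actuation matrix |
| $u$, $E$ | velocity field and kinetic energy of fluid and vehicle |
| $\chi$, $L$ | inertia ratio and wall clearance |
| $k$, $\beta$ | feedback gain and dither weight |
| $T$, $\omega$ | sampling period and dither frequency |

## 1. Introduction

A torpedo-like underwater vehicle can push along its axis and apply torques, but it cannot push sideways. Making it follow a spatial path in a poorly known environment is a basic task of marine control. Łakomy and Michałek [1] posed this task in a demanding form: the path is an intersection of two level surfaces, only the pose is measured, and even the structure of the dynamics is uncertain. Their cascade joins a Vector Field Orientation (VFO) kinematic controller to a disturbance-rejecting velocity controller. Its guarantee is local, rests on a priori bounds for the total disturbance and its derivative, and leaves an attitude error that cannot be tuned away.

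Other designs give arbitrarily small position errors under parametric uncertainty [2], prescribed performance [3], or exact following of planar paths of limited curvature in a constant current [4]. For fully actuated vehicles, the disturbance bounds have recently been derived from input constraints [5]. All these works represent the fluid by a function of the vehicle variables and a bounded exogenous signal. The actual fluid force depends on the wake, and hence on the whole past of the control. A higher gain stirs the fluid and may enlarge the disturbance it should reject. Whether the robustness sought in [1] survives in a viscous fluid is therefore a question about the Navier–Stokes equations.

For that system, the closest feedback result is due to Takahashi, Tucsnak and Weiss [6]. They bring a ball to rest at a given point, from small initial velocities, with a spring–damper force acting in all directions. Roy and Takahashi [7] treat a compressible counterpart. The works [8–10] steer a body by open-loop action on the fluid, for a planar perfect fluid, a planar viscous fluid with slip, and Stokes flow, respectively.

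In this article we show that an underactuated vehicle in a three-dimensional Navier–Stokes fluid can realize an exponentially stabilizing kinematic law to any accuracy, for all time, from pose samples alone. The basin must be bounded and the motion must stay clear of its walls. Path following, trajectory tracking and set-point regulation are special cases. To our knowledge, no such guarantee has been published for large data even with full actuation.

Several ingredients are classical. Oscillatory inputs generate missing forces in finite-dimensional mechanics [11, 12], including Kirchhoff's submarine [13], and related averaging is used to control fluids [14]. Mean forces on vibrating submerged solids are studied in [15]. We also use Stokes' oscillatory boundary layer, Hopf's extension [16], the change of variables of [17], and a one-step approach to sampled-data systems in the spirit of [18].

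The new steps are the following. First, we prove an averaging theorem for weak solutions, in which the dither leaves a wrench on the hull and no force in the fluid. Second, we show that one dither law gives this wrench a useful sign for every hull, despite the walls. Third, we bound the energy of the fluid at the sampling instants independently of the gain. This bound takes the place of the assumption on the total disturbance.

*Notation.* We write $\|\cdot\|_r$ for the $L^r$ norm, $\|\cdot\|_{\mathbb V}$ for the $H^1$ norm, and $|\cdot|$ for the Euclidean norm, also on $SE(3)\subset\mathbb R^{12}$. Further, $\mathbf e_1=[1\ 0\ 0]^\top$, $[a]_\times b=a\times b$, and $\operatorname{vex}A$ is the axial vector of the skew part of $A$. Subscripts $p$ and $o$ mark the first and last three components of a vector in $\mathbb R^6$. The formula $dE\le F\,dt$ means $E(t'')-E(t')\le\int_{t'}^{t''}F\,dt$ for all $t'<t''$. Constants $C$ may change from line to line.

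## 2. Preliminaries

### 2.1. Mathematical model of the vehicle and the fluid

The basin $\Omega\subset\mathbb R^3$ is a bounded smooth domain. The hull $\mathcal B$ is the closure of a bounded smooth domain with connected boundary, and its density lies between two positive constants. Units are chosen so that the fluid has density $1$ and $\mathcal B$ lies in the closed unit ball of the body frame.

In the pose $\eta$, the vehicle occupies $\mathcal B_\eta=\eta_p+R\mathcal B$ and the fluid occupies $\mathcal F_\eta=\Omega\setminus\mathcal B_\eta$. The kinematics is
$$\dot\eta=J(\eta)\nu\triangleq(R\nu_p,\ R[\nu_o]_\times).\tag{1}$$
The fluid has viscosity $\mu>0$ and obeys
$$\partial_tu+(u\cdot\nabla)u-\mu\Delta u+\nabla\pi=g,\qquad\operatorname{div}u=0\quad\text{in }\mathcal F_\eta,$$
with no slip on the wall and on the hull. We extend $u$ into the vehicle by
$$u=R\nu_p+(R\nu_o)\times(x-\eta_p)\quad\text{on }\mathcal B_\eta.\tag{2}$$
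The vehicle obeys the Newton–Euler equations under the fluid stress, the force density $g$, and a body-frame wrench $f$. As in [1], the actuators are ideal, and
$$f=\Gamma\tau,\qquad\Gamma=\operatorname{diag}\{1,0,0,1,1,1\}.$$

Let $\mathbb H_\eta$ consist of the divergence-free fields $\varphi\in L^2(\Omega)^3$ that are tangent to $\partial\Omega$ and have the form (2) on $\mathcal B_\eta$. Denote the corresponding velocity by $\nu(\varphi)$, and put $\mathbb V_\eta=\mathbb H_\eta\cap H^1_0(\Omega)^3$. With $\rho_\eta$ the density of the whole system, set
$$(u,\varphi)_\eta=\int_\Omega\rho_\eta\,u\cdot\varphi,\qquad\|u\|_\eta^2=(u,u)_\eta.$$

**Definition 1.** A *weak solution* driven by $f$ is a triple $(\eta,u,E)$ with the following properties on compact time intervals.

1. The pose is Lipschitz, $\mathcal B_\eta\subset\Omega$, and (1) holds with $\nu=\nu(u)$. The field $u$ belongs to $L^2(H_0^1)$, is weakly continuous in $L^2$, and satisfies $u(t)\in\mathbb H_{\eta(t)}$.
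2. For all $\varphi\in W^{1,\infty}(L^2)\cap L^\infty(H^1_0)$ with $\varphi(t)\in\mathbb V_{\eta(t)}$,
$$\frac d{dt}(u,\varphi)_\eta=(u,\partial_t\varphi+(u\cdot\nabla)\varphi)_\eta-\mu\!\int\!\nabla u:\nabla\varphi+\int\! g\cdot\varphi+f\cdot\nu(\varphi).\tag{3}$$
3. We have $E\ge\frac12\|u\|_\eta^2$ at all times, with equality almost everywhere, and
$$dE\le\Big[-\mu\|\nabla u\|_2^2+\int g\cdot u+f\cdot\nu(u)\Big]dt.\tag{4}$$

This is the usual weak formulation, cf. [19], with Leray's strong energy inequality. Neither uniqueness nor regularity will be used.

Let $M$ be the $6\times6$ inertia matrix of the dry vehicle. Let $M_*$ be its inertia, added mass included, at the centre of a spherical tank of radius $2$:
$$\nu^\top M_*\nu=\min\{\|\varphi\|_\eta^2:\ \varphi\in\mathbb H_\eta,\ \nu(\varphi)=\nu,\ \varphi=0\text{ for }|x-\eta_p|>2\}.$$
This matrix is the same for every basin and pose in which the tank fits.

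**Assumption 1.** A number $\chi\ge\lambda_{\max}(M_*)/\lambda_{\min}(M)$ is known. We put
$$L=3\chi^{2/3}\ge3,\qquad\mathcal Q=\{\eta:\ \eta_p\in\Omega,\ \operatorname{dist}(\eta_p,\partial\Omega)>L\}.$$

**Assumption 2.** The unknown force density $g=g(t,\eta)\in L^2(\Omega)^3$ is measurable in $t$, continuous in $\eta$, and satisfies $\|g\|_2\le\bar g$ for some finite $\bar g$.

**Assumption 3.** The only measurements are poses $\tilde\eta_j$ taken at $t_j=jT$. They satisfy $|\tilde\eta_j-\eta(t_j)|\le T/k$, where $k$ is the controller gain.

**Remark 1.** The density $g$ covers gravity, bounded external wrenches on the vehicle, and forces that drive currents. Assumption 2 places no bound on the force that the fluid exerts on the hull.

### 2.2. Reference path definition

Following [1], the path is the zero set of $e_p=(s_1,s_2)$, where $s_1,s_2$ are smooth functions on an open set $\mathcal D\subset\Omega$.

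**Assumption 4.** All points of $\mathcal D$ are farther than $L$ from $\partial\Omega$. The gradients $\nabla s_1,\nabla s_2$ are linearly independent on $\mathcal D$. For some $\bar s>0$, the tube $\{\eta_p\in\mathcal D:\ |e_p|_\infty\le\bar s\}$ is compact, where $|e_p|_\infty=\max_i|s_i|$.

The path thus consists of closed curves. Its normal and tangent fields are
$$\vartheta_i=-\frac{\nabla s_i}{|\nabla s_i|},\qquad\vartheta_\perp=\frac{\vartheta_1\times\vartheta_2}{|\vartheta_1\times\vartheta_2|}.$$
The reference speed $u_d$ is any real constant. The reference attitude is any smooth map $R_d:\mathcal D\to SO(3)$. An example is the non-banked tangent frame of [1], when $\vartheta_\perp$ is nowhere vertical.

### 2.3. Formulation of control objectives

Let $\alpha\in[0,\pi]$ be the rotation angle of $\tilde R=R_d^\top R$. Given any $\varepsilon>0$, we seek a feedback with bounded inputs such that every weak solution stays away from the wall and satisfies
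$$\limsup_{t\to\infty}|e_p|_\infty\le\varepsilon,\qquad\limsup_{t\to\infty}\alpha\le\varepsilon.\tag{5}$$
The vehicle should also advance with the commanded velocity, in the integral sense of (16) below.

## 3. The design of the controller

### 3.1. Dynamic-level controller

The inner loop receives a commanded velocity $\nu_c(t,\eta)\in\mathbb R^6$. The map $J^+(\eta)(x,A)=(R^\top x,\operatorname{vex}(R^\top A))$ is a left inverse of $J(\eta)$. We estimate the velocity error by $\hat\epsilon_0=0$ and
$$\hat\epsilon_j=\nu_c(t_j,\tilde\eta_j)-T^{-1}J^+(\tilde\eta_{j-1})(\tilde\eta_j-\tilde\eta_{j-1}),\qquad j\ge1.\tag{6}$$

Write the non-actuated part of a vector $\hat\epsilon$ as $(I-\Gamma)\hat\epsilon=(\epsilon_\perp\xi,0)$, where $\epsilon_\perp\ge0$ and $\xi\perp\mathbf e_1$ is a unit vector. The dither amplitude is
$$c(\hat\epsilon)=\sqrt{2\beta k\epsilon_\perp}\;c^\xi,\qquad c^\xi=\Big(\frac{\mathbf e_1}{2\chi},\ \xi\times\mathbf e_1\Big).\tag{7}$$
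On $[t_j,t_{j+1})$ we apply
$$\tau(t)=k\,\Gamma\hat\epsilon_j+\omega\cos(\omega t)\,c(\hat\epsilon_j),\qquad\omega=2\pi n/T,\quad n\in\mathbb N.\tag{8}$$
Note that $\Gamma\tau=\tau$. The second term rocks the nose slightly and modulates the thrust in phase with it, so that the mean thrust has a sideways component.

### 3.2. Kinematic-level controller

**Definition 2.** Let $\mathcal K\subset\mathcal U\subset\mathcal Q$, with $\mathcal K$ compact and $\mathcal U$ open. A pair of bounded Lipschitz maps $\nu_c$ and $V\ge0$ on $[0,\infty)\times\mathcal U$ is an *admissible kinematic law* if:

1. $V(t,\eta)\le1$ implies $\eta\in\mathcal K$;
2. for some $\lambda_0>0$, every solution of $\dot\eta=J(\eta)\nu_c$ with $V(t',\eta(t'))\le1$ satisfies $V(t,\eta(t))\le e^{-\lambda_0(t-t')}V(t',\eta(t'))$ for $t\ge t'$.

For path following we take the convergence vector field of [1],
$$h_p=u_d\vartheta_\perp+k_p(s_1\vartheta_1+s_2\vartheta_2).$$
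With $k_p,k_o>0$, $\bar\alpha\in(0,\pi)$ and $\nu_{od}=\operatorname{vex}(R_d^\top DR_d[h_p])$, put
$$\nu_c=\big(R^\top h_p,\ \tilde R^\top\nu_{od}-k_o\operatorname{vex}\tilde R\big),\qquad V=\max\{|e_p|_\infty/\bar s,\ \alpha/\bar\alpha\}.\tag{9}$$

Under Assumption 4 this law is admissible, with $\mathcal K=\{V\le1\}$ and $\mathcal U$ a small neighbourhood of $\mathcal K$. Indeed, along $\dot\eta=J\nu_c$ we have $\dot\alpha=-k_o\sin\alpha$ and
$$\dot s_1=-k_p|\nabla s_1|\,(s_1+s_2\,\vartheta_1\cdot\vartheta_2),$$
and symmetrically for $s_2$. The larger of $|s_1|,|s_2|$ therefore decays at a rate of at least $k_p|\nabla s_i|(1-|\vartheta_1\cdot\vartheta_2|)$. This rate has a positive minimum on the tube.

**Remark 2.** Let $(\eta_{pd}(t),R_d(t))$ be any reference motion with bounded Lipschitz velocity that stays at least $L+2\bar s$ from the wall. In (9), take $h_p=\dot\eta_{pd}-k_p(\eta_p-\eta_{pd})$ and $\nu_{od}=\operatorname{vex}(R_d^\top\dot R_d)$, and replace $|e_p|_\infty$ by $|\eta_p-\eta_{pd}|$. This gives an admissible law for trajectory tracking and set-point regulation.

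## 4. The main result and stability analysis

### 4.1. Fixed-domain equations and particular subsystems

*Charts.* Fix $\eta^0\in\mathcal Q$. For $\eta$ near $\eta^0$, the rigid displacement from $\eta^0$ to $\eta$ is the time-one map of a small rigid field. Write that field as the curl of a polynomial (see Appendix A), and cut the polynomial off between the radii $2$ and $5/2$ around $\eta_p^0$. Let $X_\eta$ be the time-one map of the resulting field. It is a volume-preserving diffeomorphism of $\Omega$, depends smoothly on $\eta$, and equals the rigid displacement near $\mathcal B_{\eta^0}$.

The map $P_\eta w=(DX_\eta\,w)\circ X_\eta^{-1}$ takes $\mathbb H=\mathbb H_{\eta^0}$ onto $\mathbb H_\eta$ and $\mathbb V=\mathbb V_{\eta^0}$ onto $\mathbb V_\eta$. It preserves $\nu(\cdot)$ and changes $L^r$ and $H^1$ norms by bounded factors. We call it a *chart*. Fix $r_0>0$ and finitely many charts, defined on compact subsets of $\mathcal U$, such that the closed $r_0$-ball around each point of $\mathcal K$ lies in one of them. All constants are uniform over these charts.

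The field $Y_\eta\nu=(D_\eta X_\eta[J(\eta)\nu])\circ X_\eta^{-1}$ is smooth, divergence-free and compactly supported. It equals (2) near the hull. By subtracting it, one reduces the density of $\mathbb V$ in $\mathbb H$ to the classical statement for $\mathcal F_{\eta^0}$ [20]. Along (1), a field $\varphi=P_\eta\phi$ satisfies
$$\partial_t\varphi=P_\eta\dot\phi+(\varphi\cdot\nabla)Y_\eta\nu-(Y_\eta\nu\cdot\nabla)\varphi.$$

For $u_i=P_\eta w_i$ and $Y=Y_\eta\nu(w_1)$, define
$$m(w_1,w_2)=(u_1,u_2)_\eta,\qquad a(w_1,w_2)=\mu\int\nabla u_1:\nabla u_2,$$
$$b(w_1,w_2,w_3)=\big(u_2,\ ((u_1-Y)\cdot\nabla)u_3+(u_3\cdot\nabla)Y\big)_\eta.$$
The forms $m$ and $a$ are uniformly bounded and coercive on $\mathbb H$ and $\mathbb V$, respectively. The Hölder and Ladyzhenskaya inequalities give
$$|b(w_1,w_2,w_3)|\le C\|w_1\|_4\|w_2\|_4\|w_3\|_{\mathbb V},\qquad\|w\|_4\le C\|w\|_2^{1/4}\|w\|_{\mathbb V}^{3/4}.\tag{10}$$
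After the substitution $x=X_\eta(x')$, all three forms have coefficients smooth in $\eta$. They thus depend smoothly on $\eta$ in these norms. Since $u_1-Y$ is divergence-free and vanishes on the hull,
$$b(w_1,w_2,w_3)+b(w_1,w_3,w_2)=\dot m(w_2,w_3)\quad\text{on }\mathbb V,\tag{11}$$
where $\dot m$ is the derivative of $m$ along $\dot\eta=J\nu(w_1)$.

With $u=P_\eta w$, equation (3) becomes
$$\frac d{dt}m(w,\phi)=m(w,\dot\phi)+b(w,w,\phi)-a(w,\phi)+\int g\cdot P_\eta\phi+f\cdot\nu(\phi)\tag{12}$$
for $\phi\in W^{1,\infty}(\mathbb H)\cap L^\infty(\mathbb V)$. By density and mollification in time, it suffices to verify (12) for constant $\phi\in\mathbb V$.

*Impulsive response.* For $c\in\mathbb R^6$, define $\zeta_\eta c\in\mathbb H_\eta$ and the matrix $N_\eta$ by
$$(\zeta_\eta c,\varphi)_\eta=c\cdot\nu(\varphi)\quad\forall\varphi\in\mathbb H_\eta,\qquad N_\eta c=\nu(\zeta_\eta c).\tag{13}$$
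This field is orthogonal to all divergence-free fields supported in the fluid. Hence it equals $\nabla\Phi$ there, where $\Phi$ is harmonic with smooth Neumann data. By elliptic regularity it is smooth on $\overline{\mathcal F_\eta}$, uniformly in $\eta$. Its chart representative, denoted by the same symbol, is smooth in $\eta$ with values in $\mathbb H$. Being bounded in $L^\infty$, it is also continuous with values in $L^4$.

*Oscillatory response.* For $\omega\ge1$, let $Z=Z_\omega(\eta)c$ be the complex-valued solution in $\mathbb V$ of
$$m(Z,\phi)+\frac1{i\omega}a(Z,\phi)=c\cdot\nu(\phi)\qquad\forall\phi\in\mathbb V.\tag{14}$$

*Relative energy.* Appendix A provides smooth divergence-free extensions $\Lambda_\eta\nu$ of (2), linear in $\nu$ and carried along with the hull. Put $\Psi=\Lambda_\eta\nu_c$ and
$$\mathcal E=E-(u,\Psi)_\eta+\tfrac12\|\Psi\|_\eta^2\ \ge\ \tfrac12\|u-\Psi\|_\eta^2.$$
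Then $|\epsilon|^2\le C\mathcal E$, $E\le2\mathcal E+C$ and $\mathcal E\le2E+C$.

### 4.2. Statement of the main result

**Proposition 1.** *Let Assumptions 1–3 hold, let $(\nu_c,V)$ be an admissible kinematic law, and let $\bar E>0$ and $\bar V\in(0,1)$. For every sufficiently small $\beta>0$ there are $k_0,\lambda,C>0$ with the following property. Take any $k\ge k_0$, then any sufficiently small $T$, and then any sufficiently large $n$. For all initial states with $V(0,\eta(0))\le\bar V$ and $E(0)\le\bar E$, the closed loop with the controller (6)–(8) has a weak solution on $[0,\infty)$. Every weak solution satisfies, as long as it is defined,*
$$V(t,\eta(t))\le e^{-\lambda t}\,V(0,\eta(0))+\frac C{\sqrt k},\tag{15}$$
$$\Big|\int_{t'}^{t''}\big[\dot\eta-J(\eta)\nu_c\big]dt\Big|\le\frac{C\,(1+t''-t')}{\sqrt k}\qquad(t'\le t'').\tag{16}$$
*Moreover, $\eta(t)\in\mathcal K$, $E(t_j)\le C$, and both $E$ and $\tau$ are bounded uniformly in time.*

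*In particular, under Assumption 4, the law (9) achieves (5) for any $\varepsilon>0$ when $k$ is large enough.*

**Remark 3.** The constants $C$ and $\lambda$ do not depend on $k$, $T$ or $n$. The tuning thresholds depend on the vehicle, the basin, $\mu$, $\bar g$, $\bar E$, $\bar V$ and the kinematic law. They do not depend on the particular disturbance, initial state or weak solution.

### 4.3. Proof of Proposition 1

The proof rests on five lemmas. The first three identify the effect of the dither, the fourth bounds the reaction of the fluid, and the fifth describes one sampling period.

**Lemma 1.** *The solution of (14) exists, is smooth in $\eta$, and satisfies*
$$\|Z\|_{\mathbb V}+\|D_\eta Z\|_{\mathbb V}\le C\omega^{1/2}|c|,\qquad\|Z-\zeta_\eta c\|_4\le C\omega^{-1/8}|c|.$$

**Lemma 2.** *There is a wrench $G_\eta(c)\in\mathbb R^6$, quadratic in $c$ and continuous in $\eta$, such that*
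$$b(\zeta_\eta c,\zeta_\eta c,\phi)=G_\eta(c)\cdot\nu(\phi)\qquad\forall\phi\in\mathbb V.\tag{17}$$
*For every sufficiently small $\beta$ there are $\gamma,C>0$ such that, for all $\eta\in\mathcal K$, $k>0$ and $\hat\epsilon$, the wrench $\bar f=k\Gamma\hat\epsilon+\frac12G_\eta(c(\hat\epsilon))$ satisfies*
$$\bar f\cdot\hat\epsilon\ge\gamma k|\hat\epsilon|^2,\qquad|\bar f|\le Ck|\hat\epsilon|.\tag{18}$$

Given $B\ge1$, a *$B$-solution* is a weak solution with $\|g\|_2\le\bar g$ that starts at a sampling instant with $\eta\in\mathcal K$ and $E\le B$, and is driven by
$$f=f_0+\omega\cos(\omega t)\,c,\qquad\omega=2\pi n/T,$$
where $f_0,c$ are constant and $|f_0|,|c|\le B$. We shift its initial time to $0$.

**Lemma 3.** *For every $B$ there are $T_B\in(0,1]$ and $C_B$ such that the following holds for $T\le T_B$.*

*(a) Every $B$-solution satisfies $E\le C_B$ and $|\dot\eta|\le C_B$ on the part of $[0,T]$ where it is defined.*

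*(b) Every sequence of $B$-solutions on $[0,T]$ with $n\to\infty$ has a subsequence along which $f_0$ and $c$ converge, and along which $\eta$, $\nu$, $E$ and (weakly) $u$ converge at $t=0$ and $t=T$ to those of a weak solution. This solution is driven by*
$$f=f_0+\tfrac12G_{\eta(t)}(c)$$
*and by a force density bounded by $\bar g$. It obeys the bounds in (a), and $|\nu(t)-\nu(0)|\le C_B\,t^{1/20}$.*

**Lemma 4.** *There are $\lambda_1,C_1>0$ such that every weak solution with $\eta\in\mathcal U$ and $\|g\|_2\le\bar g$, driven by any bounded $f$, satisfies*
$$d\mathcal E\le\big[-\lambda_1\mathcal E+C_1(1+|\epsilon|^2)-f\cdot\epsilon\big]dt.\tag{19}$$
*The constants do not depend on $f$. They depend on $\nu_c$ only through its bound and its Lipschitz constant.*

**Lemma 5.** *Let $B\ge1$ and $\delta>0$. For every sufficiently small $T$, and then every sufficiently large $n$, all $B$-solutions on any interval $[t_j,t_{j+1}]$ satisfy*
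$$|\nu_{j+1}-\nu_j|\le\delta,\qquad|\eta_{j+1}-\eta_j-TJ(\eta_j)\nu_j|\le\delta T,\tag{20}$$
$$\mathcal E_{j+1}\le(1-\lambda_1T)\mathcal E_j+T\big[C_1(1+|\epsilon_j|^2)-(f_0+\tfrac12G_{\eta_j}(c))\cdot\epsilon_j+1\big].\tag{21}$$
*Here the index $j$ denotes the value at $t_j$.*

We now prove the proposition. Fix $\beta$ as in Lemma 2, and let
$$k\ge\max\{1,\ 1/r_0,\ \lambda_1,\ 8C_1/\gamma\}.$$
For a number $B$ chosen below, take $T$ and $n$ from Lemma 5 with $\delta=1/k$. We also require $T\le T_B$ and $(1+C_B)T\le1/k$. Steps 1–3 apply as long as $V_j\le1$ and the closed loop is a $B$-solution on each sampling interval. Their constants do not depend on $B$, $k$, $T$ or $n$.

*Step 1: estimation error.* By Lemma 3(a), the pose moves by at most $1/k$ in one period. Combining this with (20) on $[t_{j-1},t_j]$ and with Assumption 3, we obtain
$$|\hat\epsilon_j-\epsilon_j|\le C_2/k,\qquad j\ge1.\tag{22}$$

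*Step 2: energy.* From (18) and (22),
$$\bar f\cdot\epsilon_j\ge\gamma k|\hat\epsilon_j|^2-C|\hat\epsilon_j|\ge\tfrac14\gamma k|\epsilon_j|^2-C.$$
Substitution into (21) gives
$$\mathcal E_{j+1}\le(1-\lambda_1T)\mathcal E_j+T\big(C_3-\tfrac18\gamma k|\epsilon_j|^2\big),\qquad j\ge1.\tag{23}$$
On the first interval the input is zero, and $\mathcal E_0$ and $|\epsilon_0|$ are bounded in terms of $\bar E$. Thus (21) gives $\mathcal E_1\le C_4$, and (23) yields
$$\mathcal E_j\le\bar{\mathcal E}\triangleq\max\{C_4,\ C_3/\lambda_1\},\tag{24}$$
where $C_4$ is taken to bound $\mathcal E_0$ as well.

*Step 3: pose.* At time $t_{j+1}$, the solution of $\dot\eta=J\nu_c$ issued from $(t_j,\eta_j)$ lies within $CT^2$ of $\eta_j+TJ(\eta_j)\nu_c(t_j,\eta_j)$. By (20) and Definition 2,
$$V_{j+1}\le e^{-\lambda_0T}V_j+C_5T(|\epsilon_j|+1/k).$$
Put $\lambda=\min\{\lambda_0,\lambda_1\}$ and $\mathcal L_j=V_j+8C_5\mathcal E_j/(\gamma\sqrt k)$. Using (23) and
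$$|\epsilon_j|\le k^{-1/2}+k^{1/2}|\epsilon_j|^2,\tag{25}$$
we get $\mathcal L_{j+1}\le e^{-\lambda T}\mathcal L_j+CT/\sqrt k$ for $j\ge1$. Also $\mathcal L_1\le e^{-\lambda T}V_0+C/\sqrt k$. Summing the geometric series gives
$$V_j\le e^{-\lambda t_j}V_0+C_6/\sqrt k.\tag{26}$$

*Step 4: induction.* Choose $k_0$ so that $\bar V+C_6/\sqrt{k_0}\le1$. Given $k\ge k_0$, choose $B$ so large that (22) and (24) imply
$$E(t_j)\le B,\qquad|k\Gamma\hat\epsilon_j|\le B,\qquad|c(\hat\epsilon_j)|\le B.$$
This choice is not circular, because $C_2$ and $\bar{\mathcal E}$ are independent of $B$.

The closed loop is a $B$-solution on the first interval. If it is one on all intervals before $t_j$, then (22), (24) and (26) hold at $t_j$. Hence $V_j\le1$, and it is a $B$-solution on the next interval. So these estimates hold at all sampling instants.

Between samples $V$ changes by at most $C/k$, which proves (15). After enlarging $k_0$, we get $\eta(t)\in\mathcal K$. The bounds on $E$ and $\tau$ follow from (24), Lemma 3(a) and (8).

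*Step 5: velocity and existence.* Sum (23) over the complete intervals with $j\ge1$ contained in $[t',t'']$. With (24) and (25), this gives
$$T\sum|\epsilon_j|\le C(1+t''-t')/\sqrt k.$$
By (20), each such interval contributes at most $CT(|\epsilon_j|+1/k)$ to the integral in (16). The remaining pieces contribute at most $C/k$. This proves (16). Global existence is shown in Appendix B. ∎

### 4.4. Proofs of Lemmas 1–5

**Proof of Lemma 1.** Let $|c|=1$ and $\|z\|_{(\omega)}=\|z\|_2+\omega^{-1/2}\|z\|_{\mathbb V}$. The form in (14) is uniformly bounded in this norm, and
$$\Big|m(z,\bar z)+\frac1{i\omega}a(z,\bar z)\Big|\ge C^{-1}\|z\|_{(\omega)}^2.$$
The Lax–Milgram lemma gives existence, smoothness in $\eta$, and $\|Z\|_{(\omega)}\le C$. Differentiating (14) in $\eta$ gives $\|D_\eta Z\|_{(\omega)}\le C$. This proves the first estimate.

For the second we work in physical variables. Put $\zeta=\zeta_\eta c$ and $Y=Y_\eta N_\eta c$. The field $\zeta-Y$ is smooth on $\overline{\mathcal F_\eta}$ and tangent to its boundary. Let $d$ be the distance to $\partial\mathcal F_\eta$. Let $\psi$ be a cutoff that equals $1$ near this boundary and is supported where $d$ is smooth. With $\kappa^2=i\omega/\mu$ and $\operatorname{Re}\kappa>0$, define in the fluid
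$$A=\psi\,(\zeta-Y)\times\nabla d,$$
$$\theta=\operatorname{curl}\Big(\frac{1-e^{-\kappa d}}\kappa A\Big)=e^{-\kappa d}\,\nabla d\times A+\frac{1-e^{-\kappa d}}\kappa\operatorname{curl}A.$$
Set $\theta=0$ in the hull. In the fluid $\theta$ is divergence-free, and its boundary value is $\zeta-Y$. Hence $Z^a=\zeta-\theta$ belongs to the complexification of $\mathbb V_\eta$. Since $|\nabla d|=1$, direct differentiation gives
$$|\theta-\kappa^{-2}\Delta\theta|\le C\omega^{-1/2},\qquad|\nabla\theta|\le C\omega^{1/2},\qquad\|\theta\|_4\le C\omega^{-1/8}.$$

Insert $Z^a$ into (14), use (13), and integrate by parts in the fluid. The residual on a test field $\varphi$ is
$$-\int_{\mathcal F_\eta}(\theta-\kappa^{-2}\Delta\theta)\cdot\varphi-\kappa^{-2}\int_{\partial\mathcal B_\eta}\partial_{\mathbf n}\theta\cdot\varphi+\kappa^{-2}\int_{\Omega\setminus\partial\mathcal B_\eta}\nabla\zeta:\nabla\varphi,$$
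where $\mathbf n$ is the normal pointing out of the fluid. On the hull $\varphi$ is rigid, so $|\varphi|\le C\|\varphi\|_2$ there. The residual is therefore at most $C\omega^{-1/2}\|\varphi\|_{(\omega)}$.

Coercivity gives $\|Z-Z^a\|_2\le C\omega^{-1/2}$ and $\|Z-Z^a\|_{\mathbb V}\le C$. By (10), $\|Z-Z^a\|_4\le C\omega^{-1/8}$. Together with the bound on $\|\theta\|_4$, this proves the claim. ∎

**Proof of Lemma 2.** *The mean wrench.* In physical variables put $\zeta=\zeta_\eta c$, $v=N_\eta c$, $Y=Y_\eta v$, $\varphi=P_\eta\phi$ and $z=\nu(\varphi)$. The left side of (17) equals
$$\big(\zeta,(\varphi\cdot\nabla)Y-(Y\cdot\nabla)\varphi\big)_\eta+\big(\zeta,(\zeta\cdot\nabla)\varphi\big)_\eta.$$
The field paired with $\zeta$ in the first term is $\operatorname{curl}(Y\times\varphi)$. It belongs to $\mathbb H_\eta$, and its hull velocity is $(v_o\times z_p-z_o\times v_p,\ v_o\times z_o)$. By (13), the first term equals
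$$(c_p\times v_o)\cdot z_p+(c_o\times v_o+c_p\times v_p)\cdot z_o.$$

In the second term the hull contributes nothing, because $\nabla\varphi$ is skew there. In the fluid $\zeta$ is a harmonic gradient, so the tensor $\Sigma=\zeta\otimes\zeta-\frac12|\zeta|^2I$ is divergence-free. The second term thus equals
$$\int_{\mathcal F_\eta}\Sigma:\nabla\varphi=\int_{\partial\mathcal B_\eta}\varphi\cdot\Sigma\mathbf n,$$
which depends on $\varphi$ only through $z$. This proves (17), with a chart-independent wrench whose force part is
$$G_p=c_p\times v_o+R^\top F,\qquad F=\int_{\partial\mathcal B_\eta}\Sigma\mathbf n.\tag{27}$$
Continuity in $\eta$ follows from (10) and (17).

*The wall force $F$.* For $1<r\le L$, let $S_r$ be the sphere $|x-\eta_p|=r$. Let $\mathcal I(r)$ be the integral of $|\zeta|^2$ over the part of $\Omega$ outside $S_r$. The flux of $\zeta=\nabla\Phi$ through $S_r$ is zero. Green's formula and the Poincaré inequality on the sphere give
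$$\mathcal I(r)=-\int_{S_r}(\Phi-\bar\Phi)\,\partial_r\Phi\le\frac r2\int_{S_r}|\zeta|^2=-\frac r2\,\mathcal I'(r),$$
where $\bar\Phi$ is the mean of $\Phi$ on $S_r$. Hence $\mathcal I(r)\le r^{-2}\|\zeta\|_\eta^2=r^{-2}\,c\cdot N_\eta c$.

Up to sign, $F$ is also the flux of $\Sigma$ through $S_r$. Since $|\Sigma\mathbf n|=\frac12|\zeta|^2$, we get $|F|\le-\frac12\mathcal I'(r)$. Integration over $[L/2,L]$ yields
$$|F|\le\mathcal I(L/2)/L\le4L^{-3}\,c\cdot N_\eta c.\tag{28}$$

*The sign.* By (13), $N_\eta$ is symmetric and
$$c\cdot N_\eta c=\max_{\varphi\in\mathbb H_\eta}\{2c\cdot\nu(\varphi)-\|\varphi\|_\eta^2\}.$$
Therefore $M_*^{-1}\preceq N_\eta\preceq M^{-1}$. With $n_*=1/\lambda_{\max}(M_*)$, this gives $n_*I\preceq N_\eta\preceq\chi n_*I$.

Take $c=c^\xi$. Then $|c_o|=1$, $|c_p|=1/(2\chi)$ and $|c|^2\le5/4$, so
$$\xi\cdot(c_p\times v_o)=\frac{c_o\cdot v_o}{2\chi}\ge\frac{n_*-\chi n_*|c_p|}{2\chi}=\frac{n_*}{4\chi}.$$
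Since $L^3=27\chi^2$, (28) gives $|F|\le5n_*/(27\chi)$. By (27),
$$\xi\cdot G_p(c^\xi)\ge\gamma_0\triangleq\frac{7n_*}{108\chi}>0.$$

Let $C_0$ bound $|G_\eta(c^\xi)|$ over all $\xi$ and all $\eta\in\mathcal K$. By (7), $\bar f=k\Gamma\hat\epsilon+\beta k\epsilon_\perp G_\eta(c^\xi)$, which gives the second bound in (18). Moreover,
$$\bar f\cdot\hat\epsilon\ge k|\Gamma\hat\epsilon|^2-\beta kC_0\epsilon_\perp|\Gamma\hat\epsilon|+\beta k\gamma_0\epsilon_\perp^2\ge\frac k2|\Gamma\hat\epsilon|^2+\beta k\Big(\gamma_0-\frac{\beta C_0^2}2\Big)\epsilon_\perp^2.$$
For $\beta\le\gamma_0/C_0^2$, the first bound in (18) follows with $\gamma=\frac12\min\{1,\beta\gamma_0\}$. ∎

**Proof of Lemma 3.** Constants in this proof may depend on $B$, but not on $\omega$ or $T$. We work in one chart as long as $|\eta(t)-\eta(0)|\le r_0$ and $t\le1$.

*Removing the oscillation.* Put
$$W=\operatorname{Im}\big(e^{i\omega t}Z_\omega(\eta(t))c\big),\qquad y=w-W,\qquad\ell(\phi)=\int g\cdot P_\eta\phi+f_0\cdot\nu(\phi).$$
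By Lemma 1, $W$ is Lipschitz in time with values in $\mathbb V$, and $\|W\|_4\le C$. Multiply (14) by $e^{i\omega t}$, take imaginary parts and differentiate. This gives
$$m(\dot W,\phi)+\dot m(W,\phi)=\omega\cos(\omega t)\,c\cdot\nu(\phi)-a(W,\phi)+\mathcal R(\phi),\tag{29}$$
where
$$\mathcal R(\phi)=-\operatorname{Im}\Big[\frac{e^{i\omega t}}{i\omega}\frac d{dt}a(Z,\phi)\Big].$$
Since $|\dot\eta|\le C(1+\|y\|_2)$, Lemma 1 yields
$$|\mathcal R(\phi)|\le C\omega^{-1/2}(1+\|y\|_2)\|\phi\|_{\mathbb V}.$$
Subtracting (29) from (12), we obtain for constant $\phi$
$$\frac d{dt}m(y,\phi)=b(w,w,\phi)-a(y,\phi)+\ell(\phi)-\mathcal R(\phi).\tag{30}$$

Next, let $E^y=E-m(w,W)+\frac12m(W,W)$. Then $E^y\ge\frac12m(y,y)$, with equality almost everywhere. From (4) and from (12) with $\phi=W$,
$$dE^y\le\big[-a(w,y)+\ell(y)+\omega\cos(\omega t)\,c\cdot\nu(y)-m(\dot W,y)-b(w,w,W)+\tfrac12\dot m(W,W)\big]dt.$$
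By (29), the third and fourth terms sum to $\dot m(W,y)+a(W,y)-\mathcal R(y)$. By (11), the last two sum to $-b(w,y,W)$, and $\dot m(W,y)-b(w,y,W)=b(w,W,y)$. Hence
$$dE^y\le\big[-a(y,y)+\ell(y)-\mathcal R(y)+b(w,W,y)\big]dt.\tag{31}$$
All terms that grow with $\omega$ have cancelled.

*Uniform bounds.* By (10),
$$|b(w,W,y)|\le C\big(1+\|y\|_2^{1/4}\|y\|_{\mathbb V}^{3/4}\big)\|y\|_{\mathbb V}.$$
Young's inequality turns (31) into $dE^y\le[-\frac12a(y,y)+C(1+E^y)]dt$. By Gronwall's lemma,
$$\sup_tE^y+\int\|y\|_{\mathbb V}^2\,dt\le C.\tag{32}$$
Thus $E$ and $|\dot\eta|$ are bounded by some $C_B$. With $T_B=\min\{1,r_0/(2C_B)\}$ the solution cannot leave the chart, which proves (a).

The right side of (30) is at most $C(1+\|y\|_{\mathbb V}^{3/2})\|\phi\|_{\mathbb V}$ in absolute value. By (32),
$$\Big|m(y,\phi)\big|_{t'}^{t''}\Big|\le C(t''-t')^{1/4}\|\phi\|_{\mathbb V}.\tag{33}$$

*Compactness.* Pass to a subsequence that uses a single chart. We may assume that $f_{0,n}\to f_0$, $c_n\to c$, $\eta_n\to\eta$ uniformly, and $g_n\to g$ weakly-$*$ in $L^\infty(L^2)$.

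By (32), (33) and the Arzelà–Ascoli theorem, applied to a countable dense set of $\phi$, we may also assume that $y_n(t)\rightharpoonup y(t)$ in $\mathbb H$ for every $t$. The limit is weakly continuous, and $y_n\rightharpoonup y$ in $L^2(\mathbb V)$.

The embedding $\mathbb H\subset\mathbb V'$ is compact, so $y_n\to y$ in $L^2(\mathbb V')$ by dominated convergence. The inequality $\|z\|_2^2\le\|z\|_{\mathbb V}\|z\|_{\mathbb V'}$ and (10) then give
$$y_n\to y\quad\text{in }L^2(\mathbb H)\text{ and in }L^2(L^4).\tag{34}$$
By (31) and (32), the functions $E^y_n$ have uniformly bounded variation. By Helly's theorem we may assume that they converge everywhere to some $E$. Then $E\ge\frac12m(y,y)$, with equality almost everywhere by (34).

*The limit equations.* Put $\zeta=\zeta_{\eta(t)}c$. By Lemma 1,
$$W_n-\sin(\omega_nt)\,\zeta\to0\quad\text{in }L^\infty(L^4).$$
In particular $\nu(W_n)\rightharpoonup0$, so $\dot\eta=J(\eta)\nu(y)$. On any subinterval, (10), (34) and the Riemann–Lebesgue lemma give
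$$\int b(w_n,w_n,\phi)\to\int\big[b(y,y,\phi)+\tfrac12b(\zeta,\zeta,\phi)\big].$$

For the energy inequality, (10), (32) and (34) give
$$\int b(w_n,W_n,y_n)=\int b\big(y,\zeta,\sin(\omega_nt)y_n\big)+\int b\big(\zeta,\zeta,\sin^2(\omega_nt)y_n\big)+o(1).$$
The sequences $\sin(\omega_nt)y_n$ and $\sin^2(\omega_nt)y_n$ are bounded in $L^2(\mathbb V)$. By (34), their weak limits there are $0$ and $y/2$. Both $b(y,\zeta,\cdot)$ and $b(\zeta,\zeta,\cdot)$ belong to $L^2(\mathbb V')$, so the last expression tends to $\frac12\int b(\zeta,\zeta,y)$.

The terms with $\mathcal R$ vanish, those with $\ell$ converge by (34), and $\int a(y_n,y_n)$ is lower semicontinuous. By (17), the limits of (30) and (31) are exactly (12) and (4) with $f=f_0+\frac12G_\eta(c)$. So $(\eta,P_\eta y,E)$ is a weak solution.

At $t=0$ and $t=T$ we have $W_n=\operatorname{Im}Z\to0$ in $\mathbb H$, because $\zeta$ is real. This gives the stated convergence at the endpoints.

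*Continuity of the limit velocity.* The limit inherits (32) and (33). For a unit vector $c'\in\mathbb R^6$, (13) gives $c'\cdot\nu(y)=m(y,\zeta_\eta c')$. Apply (33) with $\phi=\operatorname{Re}Z_{\omega'}(\eta(0))c'$, where $\omega'\ge1$. Lemma 1 and the smoothness of $\zeta_\eta$ in $\eta$ yield
$$|\nu(t)-\nu(0)|\le C\big(t+\omega'^{-1/8}+\omega'^{1/2}t^{1/4}\big).$$
The choice $\omega'=t^{-2/5}$ completes the proof, after enlarging $C_B$. ∎

**Proof of Lemma 4.** Subtract (3) with $\varphi=\Psi$ from (4). This gives
$$d\mathcal E\le\big[-\mu\|\nabla u\|_2^2-f\cdot\epsilon-(u,(u\cdot\nabla)\Psi)_\eta+Q\big]dt,$$
where
$$Q=\mu\int\nabla u:\nabla\Psi+\int g\cdot(u-\Psi)-(u,\partial_t\Psi)_\eta+\frac12\frac d{dt}\|\Psi\|_\eta^2.$$
The fields $\Psi$ and $\nabla\Psi$ are bounded, and $|\partial_t\Psi|\le C(1+|\nu|)$. Also, $\|\Psi\|_\eta^2$ is a fixed quadratic form in $\nu_c$. By the Poincaré inequality,
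$$|Q|\le C(1+|\nu|)(1+\|\nabla u\|_2).$$

Write $u=v+\Lambda_\eta\nu$, so that $v$ vanishes on the hull. Inequality (35) of Appendix A gives
$$|(u,(u\cdot\nabla)\Psi)_\eta|\le\frac\mu8\|\nabla v\|_2^2+C|\nu|(\|u\|_2+|\nu|).$$
Here $\|\nabla v\|_2^2\le2\|\nabla u\|_2^2+C|\nu|^2$. By Young's inequality,
$$d\mathcal E\le\Big[-\frac\mu2\|\nabla u\|_2^2+C(1+|\nu|^2)-f\cdot\epsilon\Big]dt.$$
Finally, $|\nu|\le|\epsilon|+C$, and $\mathcal E\le C(1+\|\nabla u\|_2^2)$ almost everywhere. This proves (19). ∎

**Proof of Lemma 5.** First consider a limit solution from Lemma 3(b). It satisfies
$$|\nu(t)-\nu(0)|\le C_BT^{1/20},\qquad|\eta(t)-\eta(0)|\le C_BT.$$
For small $T$ it therefore satisfies (20) with $\delta/2$ in place of $\delta$.

Put $q(t)=C_1(1+|\epsilon|^2)-(f_0+\frac12G_\eta(c))\cdot\epsilon$. Lemma 4 gives
$$\mathcal E(T)\le e^{-\lambda_1T}\mathcal E(0)+\int_0^Te^{-\lambda_1(T-t)}q(t)\,dt.$$
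Both $\mathcal E(0)$ and $q$ are bounded in terms of $B$, and $\sup_t|q(t)-q(0)|\to0$ as $T\to0$. For small $T$, (21) thus holds with $1/2$ in place of its final $1$. The threshold for $T$ is the same for all limit solutions, and for all commands with the bound and Lipschitz constant of $\nu_c$.

Fix such a $T$, and suppose that (20) or (21) fails for some $B$-solution for infinitely many $n$. Extract a limit by Lemma 3(b). By the Arzelà–Ascoli theorem, we may assume that the shifted commands $\nu_c(t_j+\cdot,\cdot)$ converge uniformly as well. Every quantity in (20) and (21) then converges to its value for the limit solution. That solution satisfies both with a strict margin, a contradiction. ∎

## 5. An example

Take the elliptic path of [1],
$$s_1=x^2+(y/2)^2-1,\qquad s_2=x+2y+3z-1,$$
with $\mathcal D=\{|s_1|<1,\ |s_2|<1\}$. On $\mathcal D$ the gradients are independent and the tangent is nowhere vertical. The tube is compact for each $\bar s<1$.

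Let the vehicle be a homogeneous, neutrally buoyant unit ball, which has no keel or fins to resist drift. Then $M=\frac{4\pi}3\operatorname{diag}\{I,\frac25I\}$. The classical added mass of concentric spheres gives $M_*=\frac{4\pi}3\operatorname{diag}\{\frac{12}7I,\frac25I\}$. One may thus take $\chi=30/7$, for which $L<8$.

Proposition 1 therefore applies in every bounded smooth basin that contains $\mathcal D$ with a margin of eight hull radii. For any viscosity, reference speed and bounded forcing, a suitably tuned controller makes the ball follow the ellipse with its attitude as close to the non-banked tangent frame as desired.

## 6. Conclusions

The separation of kinematics from dynamics proposed in [1] can be justified against the full Navier–Stokes equations. In a bounded basin and away from its walls, four inputs and pose samples suffice to control all six coordinates to any accuracy. The energy the controller puts into the wake is bounded by the proof, so no bound on the total disturbance has to be postulated.

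The result shows what is possible and is not a tuning recipe. The threshold for $n$ comes from compactness, the input amplitude grows with the dither frequency, and the tolerated measurement error shrinks with $T/k$. Actuator dynamics, the propeller jet and cavitation are not modelled. Unbounded basins and motion close to a wall are not covered.

## Appendix A. The extension $\Lambda$

The construction is due to Hopf [16]. In the body frame,
$$\nu_p+\nu_o\times x=\operatorname{curl}A_\nu,\qquad A_\nu=\tfrac12\nu_p\times x-\tfrac12|x|^2\nu_o.$$
Let $d=\operatorname{dist}(x,\mathcal B)$. For small $\delta>0$, choose a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes for $d\ge\delta$, and satisfies $|\psi'(d)|\le\delta/d$. Such a function exists because $1/d$ is not integrable at $0$.

Put $\Lambda\nu=\operatorname{curl}(\psi(d)A_\nu)$, and let $\Lambda_\eta\nu$ be this field moved rigidly to the pose $\eta$. Outside the hull, $|\Lambda\nu|\le C\delta|\nu|/d$, with $C$ independent of $\delta$. Let $v\in H^1_0(\Omega)^3$ be divergence-free and zero on the hull. Integration by parts and Hardy's inequality give
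$$\Big|\int v\cdot(v\cdot\nabla)\Lambda_\eta\nu\Big|=\Big|\int\Lambda_\eta\nu\cdot(v\cdot\nabla)v\Big|\le C\delta|\nu|\,\|\nabla v\|_2^2.$$
We fix $\delta$ with $C\delta\sup|\nu_c|\le\mu/8$. Then
$$\Big|\int v\cdot(v\cdot\nabla)\Psi\Big|\le\frac\mu8\|\nabla v\|_2^2.\tag{35}$$

## Appendix B. Existence of closed-loop solutions

On each sampling interval, $f$ is a bounded function of time fixed by earlier measurements. In a chart centred at the current pose, solve (1) and (12) on increasing finite-dimensional subspaces whose union is dense in $\mathbb V$. Use the $m$-orthogonal projections of the current field as initial data.

By (11), these Galerkin solutions satisfy (4) with equality. They remain in the chart for a time that depends only on the plant and on bounds for the initial energy and for $f$. They also satisfy the analogues of (32) and (33). The compactness argument of Lemma 3, with $W=0$, yields a weak solution on that time interval.

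At its endpoint, reset $E$ to $\frac12\|u\|_\eta^2$ and restart. The reset can only lower $E$, so (4) remains valid. Lemma 3(a) keeps the energy bounded and the pose in $\mathcal Q$, so finitely many restarts cover the sampling interval. The induction of Section 4.3 then continues the solution to $[0,\infty)$.
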